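\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\sgn}{\mathbf{sgn}}
\newcommand{\diag}{\mathbf{diag}}
\newcommand{\bt}{\boldsymbol{\theta}}

\begin{document}
\begin{frontmatter}

\title{Non-trivial consensus on time-varying directed signed networks with nearly isotropic matrix weights: a tolerance of sharp order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The protocol of Niu and Wu steers a directed signed matrix-weighted network with additive and multiplicative noises to a prescribed non-zero state. Their theorems for time-varying topologies need in-degree dominance and a grounded Laplacian with positive definite symmetric part. We show that near isotropy of the weights can replace both conditions, and we find the order of the admissible anisotropy. Let all weights have norm at most $R$, and split the network into one or more blocks coupled in a fixed acyclic order. Each block may satisfy a uniform definiteness condition, as before. Alternatively, a block of $n$ agents may be anchored at every instant, with a fixed margin, through weights no smaller than the identity, while its internal cooperative weights have condition number at most $1+c_n/\ln^{n-1}(4nR)$. Here $c_n>0$ depends only on $n$ and the margin. Under the usual gain conditions, mean square and almost sure non-trivial consensus then hold, however the weights vary. For all $n\geq2$ and all state dimensions $d\geq2$ the exponent $n-1$ is optimal: for large $R$ and any non-integrable gain, there is an anchored topology with condition numbers $1+O_n(1/\ln^{n-1}R)$ on which mean square consensus fails for every coupling coefficient.
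\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

In a network with scalar weights, each agent moves towards a convex combination of its neighbors' states. For this reason consensus survives time variation of a directed topology under connectivity assumptions alone \cite{Moreau}, and the balance of in-degrees and out-degrees used in \cite{OSM} is not needed. Antagonistic edges lead to bipartite or trivial consensus \cite{Altafini}, and measurement noises can be suppressed by a vanishing gain \cite{ZLZ18,ZLZ19}.

Matrix weights \cite{Trinh} destroy this convexity, because a positive definite matrix can turn a vector as well as stretch it. Much of the theory therefore concerns undirected graphs \cite{Trinh,Pan}, and Tuna \cite{Tuna} showed by example that symmetry cannot simply be omitted in matrix-weighted synchronization. Stability conditions that limit the asymmetry of the coupling are given in \cite{KNH}. The related effect of constant misaligned frames is studied in \cite{ATL}.

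Non-trivial consensus \cite{PMC} means agreement on a common non-zero state in spite of antagonism. Niu, Mao, Liao, Wu and Huang \cite{NMLWH} achieve it on noise-free signed matrix-weighted networks, by feeding an external signal to the agents that have antagonistic in-neighbors. They assume that the vertices outside a root set are in-degree-dominated. They also give a more general certificate, in which the grounded Laplacian has a positive definite symmetric part after a scaling of the vertices. Niu and Wu \cite{NW} prove mean square and almost sure convergence of this protocol under compound noises. Their main results, \cite[Theorems 3 and 4]{NW}, allow bounded time-varying weights. They require in-degree dominance and a positive definite symmetric part at every instant.

These are balance conditions, and they already fail when two agents take turns in following each other strongly (Section~\ref{sec:ex}). For cooperative scalar weights such behavior is harmless. This raises the question of how far the weights may be from scalar before balance is needed. The answer depends on the ratio $R$ between the largest weight and the smallest weight used for connectivity. The contributions of this paper are as follows.

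\begin{enumerate}
\item We prove mean square and almost sure non-trivial consensus for the protocol of \cite{NW} under weaker hypotheses (Theorem~\ref{thm:main}). The network is split into blocks. Each block is either dissipative, which is the scaled definiteness condition, or anchored with a margin $\gamma$ (Definition~\ref{def:anch}). In an anchored block of $n$ agents there is no balance condition. Instead its internal cooperative weights must have condition number at most
\[
1+\frac{\gamma}{48\,(6n\ln(4nR))^{n-1}} .
\]
The case of one dissipative block gives the theorems of \cite{NW}, with the uniformity in time that their proofs use (Remark~\ref{rem:compare}).

\item We show that this tolerance has the right order in $R$ (Theorem~\ref{thm:sharp}). Let $n,d\geq2$ and let $R$ be large. For every non-integrable gain there is an anchored topology with condition numbers at most $1+10(5n/\ln R)^{n-1}$ on which the mean square error diverges from some initial state, whatever the coupling coefficient. For fixed $n$ and $\gamma$, the worst-case tolerance is thus of exact order $(\ln R)^{-(n-1)}$.
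\end{enumerate}

The exponent comes from a connection with the coin problem for branching programs of bounded width. Lemma~\ref{lem:coin} is a variant, with absorbing vector payoffs, of a bound of Steinke, Vadhan and Wan \cite[Theorem 1.5]{SVW}. Its proof follows their random restriction argument, which goes back to Brody and Verbin \cite{BV} and Steinberger \cite{Steinberger}. Our contribution to the sufficiency proof is the reduction of the matrix-weighted dynamics to such a bound without the loss of a logarithm. The nested construction for Theorem~\ref{thm:sharp} is analogous to the amplification of a bias by AND--OR formulas \cite{Valiant,BV}, with an angle in place of the bias.

Section~\ref{sec:pre} fixes the notation and the model. Section~\ref{sec:prob} states the assumptions and reduces the problem to a deterministic one. Section~\ref{sec:main} proves the two theorems. Section~\ref{sec:ex} works through an example, and Section~\ref{sec:con} concludes.

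\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
We write $\underline{N}=\{1,\dots,N\}$, and $\|\cdot\|$ is the Euclidean or spectral norm. For a semi-definite symmetric matrix $Q$, $\sgn(Q)\in\{1,0,-1\}$ is its sign and $|Q|=\sgn(Q)Q$. The condition number of such a matrix $Q\neq0$ is $\lambda_{\max}(|Q|)/\lambda_{\min}(|Q|)\in[1,\infty]$.

\subsection{Graph Theory}
The graph $\mathcal{G}(t)$ has vertex set $\mathcal{V}=\underline{N}$. The edge from $j$ to $i\neq j$ has a symmetric semi-definite weight $A_{ij}(t)\in\mathbb{R}^{d\times d}$, which is deterministic and measurable in $t$. A zero weight means that the edge is absent. The sets of cooperative and antagonistic in-neighbors of $i$ are
\[
\varGamma_i(t)=\{j:\sgn(A_{ij}(t))=1\},\qquad \varOmega_i(t)=\{j:\sgn(A_{ij}(t))=-1\}.
\]
The agents in $\mathcal{U}(t)=\{i:\varOmega_i(t)\neq\emptyset\}$ are called informed, and the others naive. The signed Laplacian $L(t)$ has blocks $L_{ij}=-A_{ij}$ for $j\neq i$ and $L_{ii}=\sum_{j\neq i}|A_{ij}|$. Time arguments are often omitted.

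\subsection{Model Description}
Fix a target $\bt\in\mathbb{R}^d\setminus\{0\}$. The system of \cite{NW} is
\begin{equation}\label{eq:sys}
\begin{aligned}
dx_i={}&c(t)\sum_{j\neq i}|A_{ij}|\Big\{[\sgn(A_{ij})x_j-x_i]\,dt+\sigma_{ji}\boldsymbol{1}_d\,dw_{1ji}+f_{ji}(x_j-x_i)\,dw_{2ji}\Big\}\\
&+c(t)\delta(t)B_i(t)[x_0(t)-x_i]\,dt,\qquad i\in\underline{N},
\end{aligned}
\end{equation}
with the design
\[
B_i(t)=\sum_{j\in\varOmega_i(t)}|A_{ij}(t)|,\qquad x_0(t)=\Big(1+\frac{2}{\delta(t)}\Big)\bt .
\]
The $w_{lji}$ are independent scalar Brownian motions and the $\sigma_{ji}$ are constants. The gain $c\geq0$ is continuous. The coupling coefficient $\delta>0$ is measurable and locally bounded.

\section{Problem formulation}\label{sec:prob}

\begin{assumption}\label{as:bound}
There are constants $\bar\sigma\geq0$ and $R\geq1$ with $\|f_{ji}(x)\|\leq\bar\sigma\|x\|$ and $\|A_{ij}(t)\|\leq R$ for all $i,j,x,t$.
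\end{assumption}

Our statements apply to every solution of \eqref{eq:sys} with a deterministic initial state. A unique solution exists if, for instance, the $f_{ji}$ are locally Lipschitz. By linear growth, all moments of a solution are locally bounded in time \cite{Mao}.

Put $\varepsilon=x-\boldsymbol{1}_N\otimes\bt$ and $L_B=L+\delta\,\diag(B_1,\dots,B_N)$. In the equation for $\varepsilon_i$, the term $-2B_i\bt$ from the antagonistic edges cancels the term $2B_i\bt$ from the external signal. Hence
\begin{equation}\label{eq:err}
d\varepsilon=-c(t)L_B(t)\varepsilon\,dt+c(t)\Sigma(t,\varepsilon)\,dw,\qquad \|\Sigma(t,\varepsilon)\|^2\leq C_0(1+\|\varepsilon\|^2),
\end{equation}
where $w$ collects the Brownian motions and $C_0$ is a constant.

\begin{definition}
System \eqref{eq:sys} achieves \emph{mean square non-trivial consensus} if $\E\|\varepsilon(t)\|^2\to0$ for every initial state. It achieves \emph{almost sure non-trivial consensus} if $\varepsilon(t)\to0$ a.s.\ for every initial state.
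\end{definition}

The gain conditions are
\begin{align}
&\int_0^\infty c(t)\,dt=\infty,\qquad \lim_{t\to\infty}c(t)=0,\label{eq:g1}\\
&\int_0^\infty c^q(t)\,dt<\infty\quad\text{for some }q\geq2.\label{eq:g2}
\end{align}
The hypotheses on the topology will be imposed block by block.

\begin{assumption}\label{as:blocks}
There is a partition $\mathcal{V}=\W_0\cup\W_1\cup\dots\cup\W_m$, independent of $t$, such that for all $t$:
\begin{enumerate}
\item no edge goes from $\W_l$ to $\W_k$ when $l>k\geq1$;
\item either $\W_0=\emptyset$, or $\W_0=\mathcal{U}(t)$ and $B_i(t)\succeq I$ for all $i\in\W_0$.
\end{enumerate}
\end{assumption}

The choice $\W_0=\emptyset$, $\W_1=\mathcal{V}$ is always possible, and it lets the informed set vary with time. Finer partitions give smaller blocks. For a block $\W$, let $L_\W(t)$ be the corresponding principal submatrix of $L_B(t)$. Define the \emph{anchoring weight} of $i\in\W$ by
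\[
H_i=(1+\delta)B_i+\sum_{j\in\varGamma_i\setminus\W}A_{ij}\succeq0 .
\]
The equation $\dot y=-L_\W y$ then reads
\begin{equation}\label{eq:block}
\dot y_i=\sum_{j\in\varGamma_i\cap\W}A_{ij}(y_j-y_i)-H_iy_i-\sum_{j\in\varOmega_i\cap\W}|A_{ij}|y_j,\qquad i\in\W .
\end{equation}

\begin{definition}[dissipative block]
A block $\W$ is \emph{dissipative} if there is a constant matrix $P=\diag(p_iI_d)\succ0$ with $PL_\W(t)+L_\W^\top(t)P\succeq I$ for all $t$.
\end{definition}

\begin{definition}[anchored block, anisotropy]\label{def:anch}
A block $\W$ is \emph{anchored with margin} $\gamma\in(0,1]$ if the following hold at every time.
\begin{enumerate}
\item Each vertex of $\W$ can be reached from some $i\in\W$ with $H_i\succeq I$ by a path in $\W$, possibly of length zero, whose weights are all $\succeq I$.
\item Each $i\in\W$ satisfies $\lambda_{\min}(H_i)-\sum_{j\in\varOmega_i\cap\W}\|A_{ij}\|\geq\gamma\|H_i\|$.
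\end{enumerate}
The \emph{anisotropy} $\alpha(\W)$ is the least $\alpha\in[0,\infty]$ such that, at all times, every cooperative edge with both ends in $\W$ has condition number at most $1+\alpha$.
\end{definition}

\begin{remark}\label{rem:margin}
Dividing all weights by a constant and multiplying $c$ by it leaves \eqref{eq:sys} unchanged. So the lower bound $I$ is a normalization, and $R$ is a ratio of weights. Neither item of Definition~\ref{def:anch} involves out-degrees. Item 2 is void when $H_i=0$. It holds with $\gamma=1/\kappa-1/(1+\delta_0)$ if the weights occurring in $H_i$ have condition number at most $\kappa$ and $\delta\geq\delta_0>\kappa-1$. Indeed, let $S\geq\|H_i\|$ be the sum of the norms of the edge terms of $H_i$. Then $\lambda_{\min}(H_i)\geq S/\kappa$ and $\sum_{j\in\varOmega_i}\|A_{ij}\|\leq S/(1+\delta)$.
\end{remark}

Let $\tau(t)=\int_0^tc(s)\,ds$. We call a matrix function $K(t)$ \emph{stable}, with constants $C,\lambda>0$, if the transition matrix of $\dot y=-c(t)K(t)y$ satisfies
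\[
\|\Phi(t,s)\|\leq Ce^{-\lambda(\tau(t)-\tau(s))},\qquad t\geq s\geq0 .
\]
The next lemma disposes of the noises by a standard Lyapunov argument.

\begin{lemma}\label{lem:red}
Let Assumptions~\ref{as:bound} and \ref{as:blocks} and condition \eqref{eq:g1} hold, and let $L_{\W_1},\dots,L_{\W_m}$ be stable. There is a number $\delta^*$, depending only on $N$, $R$ and the stability constants, with the following property. If $\W_0=\emptyset$ or $\inf_t\delta(t)\geq\delta^*$, then mean square non-trivial consensus is achieved. If in addition \eqref{eq:g2} holds, almost sure non-trivial consensus is achieved.
\end{lemma}

\begin{proof}
Put $\rho=2NR$, so that $\|L(t)\|\leq\rho$. Let $K$ be the principal submatrix of $L_B$ on $\mathcal{V}\setminus\W_0$. If $\W_0\neq\emptyset$, it does not involve $\delta$. The matrix $K$ is block triangular, with stable diagonal blocks and off-diagonal blocks of norm at most $\rho$. Variation of constants, applied to one block after another, shows that $K$ is stable. With $\Phi$ its transition matrix, set
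\[
Q'(t)=\int_t^\infty c(s)\Phi^\top(s,t)\Phi(s,t)\,ds+\frac{1}{4\rho}I .
\]
Then $I/(4\rho)\preceq Q'\preceq\beta I$, where $\beta$ depends only on $N$, $R$ and the stability constants. Since $K+K^\top\succeq-2\rho I$, almost everywhere
\[
\dot Q'-c(K^\top Q'+Q'K)=-cI-\frac{c}{4\rho}(K+K^\top)\preceq-\frac c2I .
\]
If $\W_0=\emptyset$, let $Q=Q'$. Otherwise let $Q=\diag(I,Q')$ and split vectors accordingly as $y=(y^0,y')$. The quadratic form of $\dot Q-c(L_B^\top Q+QL_B)$ is then at most
\[
c\Big[-\tfrac12\|y'\|^2+2\rho(1+\beta)\|y'\|\|y^0\|-2(\delta-\rho)\|y^0\|^2\Big].
\]
Take $\delta^*=\rho+\frac18+2\rho^2(1+\beta)^2$. In both cases $\dot Q-c(L_B^\top Q+QL_B)\preceq-\frac c4I$.

Let $V=\varepsilon^\top Q\varepsilon$ and let $p\geq1$ be an integer. By \eqref{eq:err} and It\^o's formula, $dV^p=F\,dt+d\mathcal{M}$, where $\mathcal{M}$ is a martingale and
\[
F\leq-2\mu cV^p+C_1c^2(V^{p-1}+V^p)
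\]
for some $\mu,C_1>0$. By $c\to0$ and Young's inequality, there are $t_0$ and $C_2$ such that
\[
F\leq-\mu cV^p+C_2c^{p+1},\qquad t\geq t_0 .
\]
For $p=1$ and $t\geq s\geq t_0$ this gives
\[
\E V(t)\leq e^{-\mu(\tau(t)-\tau(s))}\E V(s)+\frac{C_2}{\mu}\sup_{u\geq s}c(u).
\]
Letting $t\to\infty$ and then $s\to\infty$ proves the first claim.

For the second, take $p\geq q-1$ and write $V^p(t)=V^p(t_0)+Y_1(t)-Y_2(t)+\mathcal{M}(t)-\mathcal{M}(t_0)$, where
\[
Y_1(t)=C_2\int_{t_0}^tc^{p+1}ds,\qquad Y_2(t)=\int_{t_0}^t(C_2c^{p+1}-F)\,ds\geq\mu\int_{t_0}^tcV^p\,ds .
\]
Both $Y_1$ and $Y_2$ are increasing, and $Y_1(\infty)<\infty$. By the semimartingale convergence theorem \cite{Mao}, a nonnegative process of this form a.s.\ has a finite limit, and $Y_2(\infty)<\infty$ a.s. Since $\int_0^\infty c\,dt=\infty$, the limit is zero.
\end{proof}

\section{Main results}\label{sec:main}

Throughout this section,
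\[
\Lambda_n=(6n\ln(4nR))^{n-1},\qquad T_n=8(4nR)^{n-1}.
\]

\subsection{Time-varying topology without in-degree dominance}

We begin with a combinatorial estimate. Let $\mathbb{B}$ be the closed unit ball of $\mathbb{R}^d$. A \emph{coin chain} of width $n$ with $M$ layers consists of disjoint sets $S_1,\dots,S_M$ of at most $n$ states each, a starting point in $S_1\cup\mathbb{B}$, and two successors $s^0,s^1\in S_{k+1}\cup\mathbb{B}$ for each $s\in S_k$. Here $S_{M+1}=\emptyset$. A walker chooses successors by fair coin tosses until it arrives at a point of $\mathbb{B}$, which is its payoff. Let $\pi(s)$ be the probability that it visits $s$. Let $v(s)$ be the expected payoff from $s$, with $v(z)=z$ on $\mathbb{B}$. The \emph{variation} of the chain is
\[
W=\sum_{k=1}^M\sum_{s\in S_k}\pi(s)\,\|v(s^0)-v(s^1)\| .
\]

\begin{lemma}[cf.\ \cite{BV,Steinberger,SVW}]\label{lem:coin}
A coin chain of width $n$ with at most $M$ layers, $M\geq1$, has $W\leq6(3\ln(eM))^{n-1}$.
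\end{lemma}

\begin{proof}
Fix $M$, and let $W_n\leq2M$ be the supremum of $W$ over these chains. Call a layer \emph{active} if it contains a state with $s^0\neq s^1$. Only active layers contribute to $W$.

If $n=1$, a walker in an active layer is paid at the next step with probability at least $1/2$. So it visits at most two active layers in expectation, and $W_1\leq4$.

Let $n\geq2$ and $\ell=\lceil2+2\log_2M\rceil\leq3\ln(eM)$. Number the active layers consecutively, and divide them into $\ell$ classes by their residues modulo $\ell$. Fix one class and call its layers \emph{live}. For every state outside the live layers toss an independent coin in advance, and denote the outcome by $\omega$. Given $\omega$, these layers act as deterministic maps. Composing the maps yields a coin chain on the live layers, with quantities $\pi^\omega$, $v^\omega$ and $W^\omega$.

For a live state $s$, the number $\pi^\omega(s)$ depends only on the coins of earlier layers and has mean $\pi(s)$. The vectors $v^\omega(s^0)$ and $v^\omega(s^1)$ depend only on later layers and have means $v(s^0)$ and $v(s^1)$. By independence and Jensen's inequality, the class contributes at most $\E W^\omega$ to $W$.

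Consider an active layer that is not live, and a state $s$ in it with $s^0\neq s^1$. Given the coins of the other states, at most one of the two choices at $s$ makes the image of the layer contain $n$ distinct states. So with probability at least $1/2$, independently for different layers, the image contains at most $n-1$ states. There are $\ell-1$ active layers between consecutive live layers. Hence, except with probability $M2^{1-\ell}$, each such gap contains a layer whose image has at most $n-1$ states. In that event at most $n-1$ states are reachable in every live layer (at most one in the first), and $W^\omega\leq W_{n-1}$. Therefore
\[
W_n\leq\ell\,(W_{n-1}+2M\cdot M2^{1-\ell})\leq\ell\,(W_{n-1}+1).
\]
Since $\ell\geq2$, we get $W_n+2\leq\ell(W_{n-1}+2)$, and so $W_n\leq6\ell^{n-1}$.
\end{proof}

Next we pass to continuous time. Let $a_{ij}(t)\in[0,R]$, $r_i(t)\geq0$ and $b_i(t)\in\mathbb{R}^d$ be bounded measurable functions on $[0,T_n]$. Consider the scalar-weighted system
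\begin{equation}\label{eq:scalar}
\dot y_i=\sum_{j\neq i}a_{ij}(y_j-y_i)+r_i(b_i-y_i),\qquad i\in\underline{n}.
\end{equation}
Fix $o\in\underline{n}$ and $t_1\in[0,T_n]$. The \emph{backward walk} starts at $o$ at time $t_1$ and runs towards time $0$. It jumps from $i$ to $j$ at rate $a_{ij}(t)$, and it is stopped at $i$ at rate $r_i(t)$. Let $\pi_i(t)$ be the probability that at time $t$ it is at $i$ and has not been stopped. By Kolmogorov's equation, $(\pi_i(t))_i$ is row $o$ of the transition matrix from $t$ to $t_1$ of the homogeneous part of \eqref{eq:scalar}. Hence
\begin{equation}\label{eq:rep}
y_o(t_1)=\sum_i\pi_i(0)y_i(0)+\int_0^{t_1}\sum_i\pi_ir_ib_i\,dt,\qquad
\chi+\int_0^{t_1}\sum_i\pi_ir_i\,dt=1,
\end{equation}
where $\chi=\sum_i\pi_i(0)$ is the survival probability. Thus $y_o(t_1)$ is the expected payoff of a walk that receives $b_i(t)$ when stopped at $(i,t)$, and $y_i(0)$ when it arrives at $(i,0)$.

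\begin{lemma}\label{lem:var}
If $\|y_i(0)\|\leq1$ and $\|b_i(t)\|\leq1$ for all $i$ and $t$, then
\[
J:=\int_0^{t_1}\sum_{i\neq j}\pi_i(t)a_{ij}(t)\|y_j(t)-y_i(t)\|\,dt\leq3\Lambda_n ,
\]
whatever the rates $r_i$.
\end{lemma}

\begin{proof}
We use the graphical construction of the voter model \cite{Liggett}, with doubled rates. Let $\Pi$ consist of independent Poisson processes on $[0,t_1]$: \emph{arrows} $(t,i,j)$ at rate $2a_{ij}(t)$ and \emph{marks} $(t,i)$ at rate $r_i(t)$. A walker at $i$ that meets an arrow $(t,i,j)$ moves to $j$ with probability $1/2$. If it meets a mark $(t,i)$, it is stopped. By thinning, this is the backward walk.

Given $\Pi$, the walk is a coin chain of width $n$ with one layer for each of the $M$ arrows. The state is the position on arrival at the arrow. A successor is the position at the next arrow, or the payoff if the walk ends before that. Let $\pi_i^\Pi(t)$ be the conditional probability of arriving at $(i,t)$, and let $y_i^\Pi(t)$ be the conditional expected payoff on leaving $(i,t)$. The variation of this chain is
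\[
W^\Pi=\sum_{(t,i,j)\in\Pi}\pi_i^\Pi(t)\,\|y_j^\Pi(t)-y_i^\Pi(t)\| .
\]
Here $\pi^\Pi(t)$ depends only on the points of $\Pi$ in $(t,t_1]$ and has mean $\pi(t)$. Likewise $y^\Pi(t)$ depends only on the points in $[0,t)$ and has mean $y(t)$.

For a Poisson process with intensity $\mu$ and a function $G\geq0$, Mecke's equation \cite[Chapter 4]{LP} states that $\E\sum_{z\in\Pi}G(z,\Pi\setminus\{z\})=\int\E G(z,\Pi)\,\mu(dz)$. Together with independence and Jensen's inequality, it gives
\[
\E W^\Pi=\int_0^{t_1}\sum_{i\neq j}2a_{ij}\pi_i\,\E\|y_j^\Pi-y_i^\Pi\|\,dt\geq2J .
\]
We have $\E M\leq2n^2RT_n=4n(4nR)^n$, so $e(\E M+e^n)\leq e(4n+1)(4nR)^n\leq(4nR)^{n+2}$. The function $\ln^{n-1}u$ is concave for $u\geq e^n$. Lemma~\ref{lem:coin} therefore yields
\[
\E W^\Pi\leq6\,\E\big[3\ln(e(M+e^n))\big]^{n-1}\leq6\big[3(n+2)\ln(4nR)\big]^{n-1}\leq6\Lambda_n .\qedhere
\]
\end{proof}

The horizon $T_n$ is chosen so that the walk is likely to be stopped. The proof uses a weighted sum of sorted states, a device familiar from \cite{HT}.

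\begin{lemma}\label{lem:surv}
Suppose that $\sum_{i\in U}\big(r_i+\sum_{j\notin U}a_{ij}\big)\geq1$ at all times, for every nonempty $U\subseteq\underline{n}$. If $t_1=T_n$, then $\chi\leq1/2$.
\end{lemma}

\begin{proof}
Take the real-valued solution of \eqref{eq:scalar} with $b_i=0$ and $y_i(0)=1$, so that $\chi=y_o(T_n)$. Sort its coordinates as $y_{(1)}\geq\dots\geq y_{(n)}\geq y_{(n+1)}:=0$. The maximum $y_{(1)}$ is nonincreasing. Put $\omega_k=(4nR)^{1-k}$ and $Y=\sum_{k=1}^n\omega_ky_{(k)}$, so that $Y(0)\leq2$.

Two Lipschitz functions have the same derivative almost everywhere on the set where they agree. So for almost every $t$ we may compute $\dot Y$ from \eqref{eq:scalar} with any sorting permutation. Write all differences as sums of the gaps $y_{(k)}-y_{(k+1)}$, and apply the hypothesis to the set of the $k$ largest coordinates. The coefficient of the $k$th gap in $\dot Y$ is then at most
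\[
-\omega_k+nR\sum_{l>k}\omega_l\leq-\frac{\omega_k}{2}\leq-\frac{\omega_n}{2}.
\]
Hence $\dot Y\leq-\omega_ny_{(1)}/2$. Integration gives $\omega_nT_n\,y_{(1)}(T_n)/2\leq2$, and $\omega_nT_n=8$.
\end{proof}

\begin{theorem}\label{thm:main}
Consider system \eqref{eq:sys} under Assumptions~\ref{as:bound} and \ref{as:blocks}. Suppose that each block $\W_k$, $k\geq1$, is either dissipative, or anchored with some margin $\gamma_k$ and such that
\begin{equation}\label{eq:tol}
\alpha(\W_k)\leq\frac{\gamma_k}{48\,(6n_k\ln(4n_kR))^{n_k-1}},\qquad n_k=|\W_k| .
\end{equation}
If $\W_0\neq\emptyset$, suppose also that $\inf_t\delta(t)\geq\delta^*$, where $\delta^*$ depends only on $N$, $R$, the margins and the matrices $P$ of the dissipative blocks. Then mean square non-trivial consensus is achieved for every gain satisfying \eqref{eq:g1}. Almost sure non-trivial consensus is achieved for every gain satisfying \eqref{eq:g1} and \eqref{eq:g2}.
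\end{theorem}

\begin{proof}
By Lemma~\ref{lem:red}, it suffices to show that each block $\W=\W_k$ is stable, with constants depending only on the listed data. For a dissipative block this follows from the Lyapunov function $y^\top Py$. Let $\W$ be anchored, and write $n$, $\gamma$ and $\alpha$ for its size, margin and anisotropy.

Put $t(u)=\inf\{t:\tau(t)>u\}$. The solutions of $\dot y=-cL_\W y$ have the form $\tilde y(\tau(t))$, where $d\tilde y/du=-L_\W(t(u))\tilde y$. Our hypotheses hold pointwise in time, so they survive this substitution. We may therefore work with \eqref{eq:block}. Write $|y|=\max_i\|y_i\|$. We claim that every solution satisfies
\begin{equation}\label{eq:claim}
\max_{0\leq t\leq T_n}|y(t)|\leq\frac{|y(0)|}{1-\gamma/8},\qquad |y(T_n)|\leq\Big(1-\frac\gamma4\Big)|y(0)| .
\end{equation}
The same estimates then hold on every interval of length $T_n$, which gives stability. By linearity we may assume that the maximum in \eqref{eq:claim} equals $1$.

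\emph{Step 1: the given solution solves a system of the form \eqref{eq:scalar}.}
For $j\in\varGamma_i\cap\W$ let $a_{ij}=(\lambda_{\max}(A_{ij})+\lambda_{\min}(A_{ij}))/2$, and let $a_{ij}=0$ otherwise. Then $0\leq a_{ij}\leq R$, and the remainder $u_i=\sum_{j\in\varGamma_i\cap\W}(A_{ij}-a_{ij}I)(y_j-y_i)$ satisfies
\begin{equation}\label{eq:rem}
g_i:=\|u_i\|\leq\frac\alpha2\sum_ja_{ij}\|y_j-y_i\| .
\end{equation}
Put $h_i=\|H_i\|$ and
\[
z_i=\Big(I-\frac{H_i}{h_i}\Big)y_i-\frac1{h_i}\sum_{j\in\varOmega_i\cap\W}|A_{ij}|y_j,\qquad z_i'=y_i+\frac{u_i}{g_i}.
\]
We set $z_i=0$ if $h_i=0$, in which case $\varOmega_i=\emptyset$, and $z_i'=0$ if $g_i=0$. Since $\|I-H_i/h_i\|=1-\lambda_{\min}(H_i)/h_i$, item 2 of Definition~\ref{def:anch} gives $\|z_i\|\leq1-\gamma$. Also $\|z_i'\|\leq2$. Equation \eqref{eq:block} becomes
\[
\dot y_i=\sum_ja_{ij}(y_j-y_i)+h_i(z_i-y_i)+g_i(z_i'-y_i).
\]
This is \eqref{eq:scalar} with $r_i=h_i+g_i$ and $r_ib_i=h_iz_i+g_iz_i'$, where $\|b_i\|\leq2$. The anisotropy now appears only as an additional stopping rate $g_i$.

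\emph{Step 2: the additional stopping is unlikely.}
Fix $(o,t_1)$ and consider the backward walk of this system. By \eqref{eq:rem}, Lemma~\ref{lem:var} applied to $y/2$, and \eqref{eq:tol},
\[
\int_0^{t_1}\sum_i\pi_ig_i\,dt\leq\frac\alpha2\cdot6\Lambda_n\leq\frac{\gamma}{16}.
\]
Hence \eqref{eq:rep} gives
\begin{equation}\label{eq:key}
\|y_o(t_1)\|\leq\chi|y(0)|+(1-\chi)(1-\gamma)+\frac\gamma8 .
\end{equation}

\emph{Step 3: contraction.}
First choose $(o,t_1)$ with $\|y_o(t_1)\|=1$. Then \eqref{eq:key} reads
\[
\chi|y(0)|\geq\chi\Big(1-\frac\gamma8\Big)+\frac78\gamma(1-\chi).
\]
This forces $\chi>0$ and $|y(0)|\geq1-\gamma/8$, which is the first part of \eqref{eq:claim}.

Now take $t_1=T_n$ and any $o$. Let $U\subseteq\W$ be nonempty. By item 1 of Definition~\ref{def:anch}, at each time $U$ contains a vertex with $h_i\geq1$ or is entered by an edge with $a_{ij}\geq1$. Lemma~\ref{lem:surv} gives $\chi\leq1/2$. By \eqref{eq:key} and $|y(0)|\leq1$,
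\[
|y(T_n)|\leq1-\frac{3\gamma}8\leq\Big(1-\frac\gamma4\Big)\Big(1-\frac\gamma8\Big)\leq\Big(1-\frac\gamma4\Big)|y(0)| .\qedhere
\]
\end{proof}

With a single block, the theorem takes the following form.

\begin{corollary}\label{cor:one}
Let Assumption~\ref{as:bound} hold, and let $\delta(t)\geq\delta_0$ for some $\delta_0\in(0,1]$. Suppose that at every time each vertex can be reached from a vertex with $B_i\succeq I$ along edges with $|A_{kl}|\succeq I$. If all non-zero weights have condition number at most $1+\delta_0/(200\Lambda_N)$, then the conclusions of Theorem~\ref{thm:main} hold.
\end{corollary}

\begin{proof}
Take $\W_0=\emptyset$ and $\W_1=\mathcal{V}$. If one of the given paths contains antagonistic edges, start it at the head $i$ of the last one, where $B_i\succeq I$. This gives item 1 of Definition~\ref{def:anch}. By Remark~\ref{rem:margin}, item 2 holds with $\gamma=\delta_0/4$, because
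\[
\frac{1}{1+\delta_0/200}-\frac{1}{1+\delta_0}\geq\frac{\delta_0}{2}-\frac{\delta_0}{200}\geq\frac{\delta_0}{4}.
\]
Condition \eqref{eq:tol} follows from $4\cdot48<200$.
\end{proof}

\begin{remark}\label{rem:compare}
The proofs of \cite[Theorems 3 and 4]{NW} use a positive lower bound on $\lambda_{\min}(L_B(t)+L_B^\top(t))$ that is uniform in $t$. Such a bound makes $\mathcal{V}$ one dissipative block, so Theorem~\ref{thm:main} contains these results. Pointwise definiteness alone does not suffice. Multiplying all weights of a fixed topology by $e^{-t}$ preserves it, but for constant $\delta$ it makes $cL_B$ integrable, and then a non-zero mean error does not tend to zero. For a fixed topology, the hypotheses of \cite[Theorems 1 and 2]{NW} imply dissipativity by \cite[Theorem 2]{NMLWH}.

In Corollary~\ref{cor:one} the coefficient $\delta$ may be a small constant, whereas in \cite{NW} it must exceed a threshold computed from the current degrees. Condition \eqref{eq:g2} is weaker than the square integrability assumed there. We claim no novelty for that point, since square integrability is known to be unnecessary in scalar networks \cite{ZLZ19}.
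\end{remark}

\subsection{Sharpness of the tolerance}

Treating $A_{ij}-a_{ij}I$ as a perturbation of size $\alpha R$, against a decay rate of order $1/T_n$, would allow only $\alpha$ of order $R^{-n}$. Theorem~\ref{thm:main} replaces this power by a power of a logarithm. We now show that the order in \eqref{eq:tol} cannot be improved further.

\begin{theorem}\label{thm:sharp}
Let $n\geq2$ and $d\geq2$. There is $R_0(n)$ such that the following holds for every $R\geq R_0(n)$ and every gain with $\int_0^\infty c\,dt=\infty$. There is a topology on $n+2$ vertices, with weights of norm at most $R$, that satisfies Assumption~\ref{as:blocks} with $m=1$ and $|\W_1|=n$. Its block $\W_1$ is anchored with margin $1$, and
\[
\alpha(\W_1)\leq10\Big(\frac{5n}{\ln R}\Big)^{n-1}.
\]
For every coupling coefficient $\delta$ and all noise intensities allowed by Assumption~\ref{as:bound}, some initial state gives $\E\|\varepsilon(t)\|^2\to\infty$. If all $f_{ji}$ vanish, almost sure non-trivial consensus fails as well.
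\end{theorem}

\begin{proof}
Put $\nu=\ln R/(5(n-1))$. We take $R_0(n)$ so large that $\nu\geq4\pi$ and that the two estimates marked ``for large $R$'' below hold. Identify a plane in $\mathbb{R}^d$ with $\mathbb{C}$. We first work with $y_1,\dots,y_n\in\mathbb{C}$ and $y_0=0$.

For $i\in\underline{n}$ and $j\in\{0,\dots,n\}\setminus\{i\}$, the \emph{move} $(i,j,\mu)$ is the linear map that replaces $y_i$ by $y_j+\mu(y_i-y_j)$. For $0\leq k\leq n-2$ let
\[
Z_k=\{\zeta\in\mathbb{C}:\ \nu\leq\operatorname{Re}\zeta\leq\nu+2,\ |\operatorname{Im}\zeta|\leq\pi\nu^{k-(n-2)}\}.
\]
A move is a \emph{copy} if $\mu=0$. It is a \emph{turn} if $j\neq0$ and $\mu=e^{-\zeta}$ with $\zeta\in Z_0$.

\emph{Step 1: each helper multiplies the available angle by $\nu$.}
Let $i,j\in\underline{n}$ be distinct, let $F\subseteq\underline{n}\setminus\{i,j\}$ have $k$ elements, and let $\zeta\in Z_k$. We claim that some sequence of at most $e^{2k\nu}$ copies and turns acts on $y_i$ as the move $(i,j,e^{-\zeta})$ and changes no coordinate outside $F\cup\{i\}$.

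For $k=0$ a single turn does this. For $k\geq1$ put
\[
r=\lceil|\zeta|e^\nu\rceil,\qquad \xi=\zeta/r,\qquad \mu=1-e^{-\xi}=\xi\int_0^1e^{-s\xi}\,ds .
\]
Then $e^{-\nu}/2\leq|\xi|\leq e^{-\nu}$. The integral has modulus in $[1/2,1]$, and its argument lies between $0$ and $-\operatorname{Im}\xi$. The number $\operatorname{Im}\xi=|\xi|\sin(\arg\xi)$ lies between $0$ and $\arg\xi$. Hence
\[
e^{-\nu}/4\leq|\mu|\leq e^{-\nu},\qquad |\arg\mu|\leq|\arg\zeta|\leq|\operatorname{Im}\zeta|/\nu .
\]
So $\mu=e^{-\zeta'}$ for some $\zeta'\in Z_{k-1}$.

Choose $l\in F$ and perform the following round. Copy $y_j$ to $y_l$. Carry out $(l,i,\mu)$ with the helpers $F\setminus\{l\}$, by induction, which gives $y_l=y_i+\mu(y_j-y_i)$. Copy $y_l$ to $y_i$. One round multiplies $y_i-y_j$ by $1-\mu=e^{-\zeta/r}$, so $r$ rounds have the required effect. Since $r\leq(\nu+6)e^\nu+1\leq e^{2\nu}/3$, they use at most $r(e^{2(k-1)\nu}+2)\leq e^{2k\nu}$ moves. This proves the claim.

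\emph{Step 2: a half turn produces growth.}
Copy $y_0=0$ to $y_2$. Since $\nu+\pi\mathrm{i}\in Z_{n-2}$, Step 1 lets us carry out $(2,1,-e^{-\nu})$ with the other $n-2$ agents as helpers. This gives $y_2=(1+e^{-\nu})y_1$. Copy $y_2$ to $y_1$. Perform these three operations $r_0=\lceil2e^\nu\ln(4n)\rceil$ times, and finally copy $y_1$ to $y_2,\dots,y_n$.

The resulting map sends $y$ to $(1+e^{-\nu})^{r_0}y_1\boldsymbol{1}_n$, so its trace is at least $4n$. For large $R$, the number $M$ of moves satisfies
\[
\max\{n,e^\nu\}\leq M\leq r_0(e^{2(n-2)\nu}+2)+n\leq e^{2(n-1)\nu}=R^{2/5}.
\]

\emph{Step 3: from moves to a differential equation.}
Replace every copy $(i,j,0)$ by $(i,j,e^{-3M})$. In the operator norm induced by the maximum norm, each move has norm at most $3$ and is changed by at most $2e^{-3M}$. So the product is changed by at most $2M3^{M-1}e^{-3M}\leq1/M\leq1/n$, and its trace by at most $1$. The new product $\Psi$ therefore has spectral radius at least $(4n-1)/n\geq3$.

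Every move now has the form $(i,j,e^{-\zeta})$ with $\nu\leq|\zeta|\leq3M$. Its angle $\psi=\arg\zeta$ satisfies $|\psi|\leq\pi\nu^{-(n-1)}\leq1/4$, and $\psi=0$ if $j=0$. Let $D$ be the sum of $|\zeta|$ over all moves, so that $4\leq D\leq3M^2$. Divide $[0,1)$ into consecutive intervals of lengths $|\zeta|/D$, one for each move. On the interval of $(i,j,e^{-\zeta})$ let
\begin{equation}\label{eq:per}
\dot y_i=-y_i+De^{\mathrm{i}\psi}(y_j-y_i),\qquad \dot y_l=-y_l\quad(l\in\underline{n}\setminus\{i\}),
\end{equation}
and extend the system with period $1$. The common term $-y$ commutes with the rest, so the period map is $e^{-1}\Psi$. Its spectral radius is at least $3/e>1$. Hence \eqref{eq:per} has a solution $y(u)$ with $\|y(u)\|\to\infty$ as $u\to\infty$.

\emph{Step 4: symmetric weights.}
Let the agents $1,\dots,n$ be naive. Add two informed agents with $\tilde A_{n+1,n+2}=\tilde A_{n+2,n+1}=-I$, and let agent $n+1$ play the role of the index $0$. Give every naive agent an edge of weight $I$ from agent $n+1$. While the move $(i,j,e^{-\zeta})$ is in progress, add to $\tilde A_{ij}(u)$ the symmetric matrix
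\[
D\big[\cos\psi\,I+\sin\psi\,(v\hat v^\top+\hat vv^\top)\big].
\]
Here $v$ is the unit vector along $y_j(u)-y_i(u)$, or a fixed unit vector of the plane if this difference is zero, and $\hat v=\mathrm{i}v$. The matrix maps $v$ to $De^{\mathrm{i}\psi}v$, so it reproduces \eqref{eq:per} along the chosen solution. Its extreme eigenvalues are $D(\cos\psi\pm|\sin\psi|)>0$, so its condition number is
\[
\frac{1+\tan|\psi|}{1-\tan|\psi|}\leq1+3|\psi|\leq1+10\Big(\frac{5n}{\ln R}\Big)^{n-1}.
\]
All weights have norm at most $2D\leq6R^{4/5}$, which is at most $R$ for large $R$. Each $H_i$ of the naive block is a multiple of $I$ with $H_i\succeq I$, so this block is anchored with margin $1$.

Set $A_{ij}(t)=\tilde A_{ij}(\tau(t))$. Start the naive agents with error $y(0)$ and the informed agents with error zero. By \eqref{eq:err}, the mean error solves $\frac{d}{dt}\E\varepsilon=-cL_B\E\varepsilon$. Its informed components stay zero for every $\delta$, and its naive components equal $y(\tau(t))$. Thus $\E\|\varepsilon(t)\|^2\geq\|y(\tau(t))\|^2\to\infty$.

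If all $f_{ji}$ vanish, this solution differs from the one with zero initial error by a deterministic vector of norm $\|y(\tau(t))\|$. So they cannot both tend to zero almost surely.
\end{proof}

To combine the two theorems, fix $n,d\geq2$ and $\gamma\in(0,1]$. Consider the systems that satisfy Assumptions~\ref{as:bound} and \ref{as:blocks} and condition \eqref{eq:g1}, with $\W_0\neq\emptyset$ and with one further block $\W_1$, which has $n$ agents and is anchored with margin $\gamma$. Let $\alpha^*(R)$ be the supremum of the numbers $\alpha$ such that each of these systems with $\alpha(\W_1)\leq\alpha$ achieves mean square non-trivial consensus for all sufficiently large constant $\delta$.

\begin{corollary}\label{cor:order}
For $R\geq R_0(n)$,
\[
\frac{\gamma}{48\,(6n\ln(4nR))^{n-1}}\leq\alpha^*(R)\leq10\Big(\frac{5n}{\ln R}\Big)^{n-1}.
\]
In particular $\alpha^*(R)=\Theta\big((\ln R)^{-(n-1)}\big)$ as $R\to\infty$, with constants independent of $d$.
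\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:main}. The upper bound is Theorem~\ref{thm:sharp}, since margin $1$ implies margin $\gamma$.
\end{proof}

\begin{remark}
In the topology of Theorem~\ref{thm:sharp}, every naive agent listens to an informed agent at all times, and at most one edge joins two naive agents at any instant. So $-L_B(t)$ is Hurwitz for every $t$, and the divergence is caused by the time variation. The topology depends on the gain only through the clock $\tau$.
\end{remark}

\section{Example}\label{sec:ex}

The following example is checked by hand. Let $N=4$ and $d\geq2$. Agents $3$ and $4$ are informed, with $A_{34}=A_{43}=-I$. The other weights are
\[
A_{13}=b(t)I,\qquad A_{23}=b'(t)I,\qquad A_{12}=a(t)S(t),\qquad A_{21}=a'(t)S'(t).
\]
Here $b,b'\in[1,R]$, $a,a'\in[0,R/2]$ and $I\preceq S,S'\preceq(1+\alpha)I$ with $\alpha\leq1$, and all six functions are measurable. Let $\delta>0$ be any constant.

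Take $\W_0=\emptyset$. The block $\W_1=\{3,4\}$ is dissipative, and $\W_2=\{1,2\}$ is anchored with margin $1$. Under \eqref{eq:g1} and \eqref{eq:g2}, Theorem~\ref{thm:main} gives both kinds of consensus whenever
\[
\alpha\leq\frac{1}{576\ln(8R)} .
\]
The bound is about $1.1\times10^{-4}$ for $R=10^6$ and $5.8\times10^{-5}$ for $R=10^{12}$. The constants have not been optimized.

Suppose now that $R\geq10$ and that $(a,a',b,b')$ takes both values $(R/2,0,1,1)$ and $(0,R/2,1,1)$. At the first value, evaluate $y^\top PL_By$ at $y=(v,2v,0,0)$ with $\|v\|=1$. The result is at most $p_1(1-R/2)+4p_2$, so positivity requires $p_2>p_1$. The second value requires $p_1>p_2$. Hence no constant scaling $P$ makes the symmetric part of $PL_B(t)$ positive definite at all times, for any $\delta$. Neither \cite[Theorems 3 and 4]{NW} nor the certificate of \cite{NMLWH} with a common scaling covers this network.

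For $n=2$, the topology of Theorem~\ref{thm:sharp} belongs to the same family, with $\alpha\leq100/\ln R$. Agent $2$ is first pulled towards the target. It then returns to agent $1$ along a logarithmic spiral and stops slightly beyond it. Agent $1$ follows, and the pair ends up farther from the target than before.

\section{Conclusions}\label{sec:con}

On anchored blocks with nearly isotropic cooperative weights, non-trivial consensus under compound noises and time-varying directed topologies needs neither in-degree dominance nor a positive definite symmetric part. For a block of $n\geq2$ agents in dimension $d\geq2$, with a fixed margin and weight ratio $R$, the worst-case admissible anisotropy has exact order $(\ln R)^{-(n-1)}$. Two questions remain open. The constants in Corollary~\ref{cor:order} do not match in their dependence on $n$. The exponent $n-1$ is a worst case over all graphs on the block, and a prescribed sparse graph may have a smaller one.

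\end{document}
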